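\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{\sc Counting Dominant Triplets with Elementary Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\ci{\!\perp\!}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sl}{\mathcal{S}}

\begin{document}
\maketitle

\begin{abstract}
An independence model can be stored by listing either its elementary or its dominant triplets, and the second list is usually taken to be the shorter. We determine how much longer it can be. The largest number of dominant triplets over $n$ variables is asymptotic to $\frac{2\sqrt2}{\pi}\,4^n/n$ for semigraphoids and to $\frac{3}{2\sqrt\pi}\,3^n/\sqrt n$ for graphoids. If there are $N$ elementary triplets, then there are $O(N^2)$ and $O(N^{\log_2 3})$ dominant triplets respectively, and both exponents are optimal. For compositional graphoids, we reduce the problem exactly to a problem on graphs, whose answer grows at a rate between $2.27^n$ and $2.5^n$. All the lower bounds come from probability distributions. Even a regular Gaussian distribution can have exponentially more dominant than elementary triplets, as we show with an elliptic Cauchy matrix.
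\end{abstract}

\section{Introduction}

This paper compares the sizes of two non-graphical representations of an independence model. The first lists the elementary triplets, i.e.\ the conditional independences between two single variables \cite{Matus,Pena}. The second lists the dominant triplets, i.e.\ those that are maximal with respect to decomposition and weak union. It is the basis of several closure algorithms \cite{Baioletti,deWaal,Studeny98}. Pe\~na \cite{Pena} links the two by describing dominant triplets as maximal grids of elementary triplets, and suggests from examples that the dominant triplets take less space. Van der Gaag and Bolt \cite{Gaag} report that this is the common assumption, and they study how to shorten the elementary list \cite{Bolt,Gaag}. We ask the opposite question: How many dominant triplets can a given number of elementary triplets support? Over $n$ variables there are fewer than $n^2 2^n$ elementary triplets. For the largest number of dominant triplets, we know of no published estimate beyond the trivial bound $4^n$.

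Our answers are in the following table, where $N$ is the number of elementary triplets and the middle column refers to large $n$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Class & Most dominant triplets & Bound in terms of $N$\\
\hline
Semigraphoids & $\sim\frac{2\sqrt2}{\pi}\,4^n/n$ & $(2N)^2$\\
Graphoids & $\sim\frac{3}{2\sqrt\pi}\,3^n/\sqrt n$ & $(2N)^{\log_2 3}$\\
Compositional graphoids & between $2.27^n$ and $2.5^n$ & $(2N)^{\log_2 2.5}$\\
Regular Gaussian models & between $2.08^n$ and $2.5^n$ & $(2N)^{\log_2 2.5}$\\
\hline
\end{tabular}
\end{center}

The first two rows are analogues of Sperner's theorem. The closest problem that we know of is counting the prime implicants of a Boolean function, where \cite{Chandra} uses a symmetric construction for the lower bound and an antichain argument for the upper bound. Our construction for semigraphoids is of the same kind. However, the antichain argument gives only $O(4^n/\sqrt n)$ here. The right order and constant come from the grids of \cite{Pena}.

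Section \ref{sec:pre} fixes the notation and recalls the results that we use. Section \ref{sec:rep} proves the entries of the table. Section \ref{sec:ops} draws the consequences for converting one representation into the other and for computing closures. Section \ref{sec:dis} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We follow the notation of \cite{Pena}. The set $V$ consists of $n$ variables. Juxtaposition stands for union and binds more tightly than set difference, and elements are identified with singletons. A triplet $I\ci J|K$ consists of disjoint subsets of $V$ with $I,J\neq\emptyset$. Its support is $IJK$, and it is elementary if $|I|=|J|=1$. We count $I\ci J|K$ and $J\ci I|K$ separately. Statements with $I$ or $J$ empty are called trivial. They are true by convention and are not counted.

An independence model $\M$ is a set of triplets, and $I\ci_\M J|K$ expresses membership in it. The model is a semigraphoid/graphoid/compositional graphoid if it satisfies CI0-1/CI0-2/CI0-3, where
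\begin{itemize}
\item[(CI0)] $I\ci J|K \Leftrightarrow J\ci I|K$,
\item[(CI1)] $I\ci J|KL,\ I\ci K|L \Leftrightarrow I\ci JK|L$,
\item[(CI2)] $I\ci J|KL,\ I\ci K|JL \Rightarrow I\ci J|L,\ I\ci K|L$,
\item[(CI3)] $I\ci J|L,\ I\ci K|L \Rightarrow I\ci J|KL,\ I\ci K|JL$.
\end{itemize}
The conditional independences of an arbitrary/strictly positive/regular Gaussian distribution satisfy CI0-1/CI0-2/CI0-3. If two models are induced by discrete distributions, then so is their intersection: Draw independently from both, and let each variable be the pair of its two values \cite{Studeny05}. This construction preserves strict positivity.

The triplet $I\ci J|K$ dominates $I'\ci J'|K'$ if
\[
I'\subseteq I,\qquad J'\subseteq J,\qquad K\subseteq K'\subseteq IJK.
\]
This is a partial order, and a semigraphoid contains every triplet dominated by one of its members. The maximal members of $\M$ are called dominant, and $d(\M)$ is their number. We write $D_1(n)$/$D_2(n)$/$D_3(n)$ for the maximum of $d(\M)$ over the models on $n$ variables that satisfy CI0-1/CI0-2/CI0-3.

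We use the following criteria from \cite[Lemmas 1 and 3]{Pena}. The first is due to Mat\'u\v{s} \cite{Matus}.

\begin{lemma}\label{lem:known}
Let $\M$ be a semigraphoid, and let $I=i_1\ldots i_k$ and $J=j_1\ldots j_l$ be enumerated in any order. Then, $I\ci_\M J|K$ is equivalent to each of
\begin{itemize}
\item[(a)] $i\ci_\M j|L$ for all $i\in I$, $j\in J$ and $K\subseteq L\subseteq IJK\setminus ij$,
\item[(b)] $i_x\ci_\M j_y|i_1\ldots i_{x-1}j_1\ldots j_{y-1}K$ for all $x\le k$ and $y\le l$.
\end{itemize}
If $\M$ is a graphoid, then it is also equivalent to
\begin{itemize}
\item[(c)] $i\ci_\M j|IJK\setminus ij$ for all $i\in I$ and $j\in J$.
\end{itemize}
\end{lemma}

For $X\subseteq Y\subseteq V$, the interval $[X,Y]$ is the family $\{Z: X\subseteq Z\subseteq Y\}$, and its dimension is $|Y\setminus X|$. Graphs are undirected and have no loops. A biclique of a graph $G$ is an ordered pair $(I,J)$ of non-empty sets of nodes such that every node in $I$ is adjacent to every node in $J$. It is maximal if neither set can be enlarged, in which case each set determines the other. We define
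\[
w(G)=\sum_{(I,J)\text{ maximal biclique of }G}2^{-|I|-|J|}.
\]

\section{Size of the Representation}\label{sec:rep}

We first bound $d(\M)$ by a power of the number of elementary triplets. We then treat the four classes in the table in turn.

\subsection{Bounds by the Elementary Triplets}

Given a graphoid $\M$ and $U\subseteq V$, let $H_U$ be the graph over $U$ in which $i$ and $j$ are adjacent unless $i\ci_\M j|U\setminus ij$. The next lemma shows that a dominant triplet is determined by its support and either of its first two sets.

\begin{lemma}\label{lem:graphoid}
Let $I\ci J|K$ be dominant in a graphoid, and let $U$ be its support. Then, $J$ consists of the nodes of $U\setminus I$ that have no $H_U$-neighbor in $I$. The same holds with $I$ and $J$ exchanged.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:known}(c), a triplet with support $U$ is in the model if and only if no edge of $H_U$ joins its first two sets. So no node of $J$ has a neighbor in $I$. If some $k\in K$ had none either, then $I\ci Jk|K\setminus k$ would be in the model and would dominate $I\ci J|K$.
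\end{proof}

For compositional graphoids there is an exact formula. Given $X\subseteq V$, let $G_X$ be the graph over the whole of $V$ in which $i$ and $j$ are adjacent if $i\ci_\M j|X\setminus ij$.

\begin{lemma}\label{lem:comp}
If $\M$ is a compositional graphoid, then $d(\M)=\sum_{X\subseteq V}w(G_X)$. Moreover, $I\ci_\M J|X\setminus IJ$ if and only if $(I,J)$ is a biclique of $G_X$.
\end{lemma}

\begin{proof}
Consider the four triplets $i\ci j|L$, $i\ci j|kL$, $i\ci k|L$ and $i\ci k|jL$. By CI1-3, either of the first two together with either of the last two implies all four. This is the ``knee and belt'' rule of \cite{Boege}.

Let $(I,J)$ be a biclique of $G_X$, and let $X'$ differ from $X$ in a single element $k\in J$. For $i\in I$, the edge $ik$ is in $G_{X'}$ because $X'\setminus ik=X\setminus ik$. For $j\in J\setminus k$, the edge $ij$ is in $G_{X'}$ by the rule above with $L=X\setminus ijk$. So $(I,J)$ is a biclique of $G_{X'}$, and the same holds if $k\in I$. By repeating this step, $(I,J)$ is a biclique of $G_Y$ for all $Y\in[X\setminus IJ,XIJ]$. Then, $I\ci_\M J|X\setminus IJ$ by Lemma \ref{lem:known}(a). The converse is immediate from Lemma \ref{lem:known}(a).

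Hence, the triplets $I\ci_\M J|K$ with $X\in[K,IJK]$ correspond to the bicliques of $G_X$, and dominance among them corresponds to inclusion. Any triplet that dominates one of them also has $X$ in its interval. So the dominant ones correspond to the maximal bicliques. In $\sum_X w(G_X)$, each dominant triplet is therefore counted $2^{|IJ|}$ times with weight $2^{-|IJ|}$.
\end{proof}

We also need to count intervals. The families with most intervals of each dimension were found by Bollob\'as and Radcliffe \cite{Bollobas}. The following weaker form of their result suffices, and it has a standard inductive proof.

\begin{lemma}\label{lem:faces}
Let $\F$ be a family of subsets of $V$, let $t>0$, and let $p=\log_2(2+t)$. Then, the sum of $t^{\dim Q}$ over the intervals $Q\subseteq\F$ is at most $|\F|^p$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise, pick $v\in V$. Let $\F_0$ consist of the members of $\F$ without $v$, and $\F_1$ of the other members with $v$ removed. Let $x\ge y$ be the sizes of these families in some order. An interval in $\F$ comes from an interval in $\F_0$ or in $\F_1$, or from an interval in $\F_0\cap\F_1$ of dimension one less. By induction, the sum is at most
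\[
x^p+y^p+ty^p=x^p+(2^p-1)y^p\le(x+y)^p.
\]
The last inequality is an equality for $x=y$, and $(x+y)^p-x^p$ is non-decreasing in $x$.
\end{proof}

\begin{theorem}\label{the:power}
Let $\M$ have $N$ elementary triplets, and let $F=\min\{2N,2^n\}$. If $\M$ satisfies CI0-1/CI0-2/CI0-3, then $d(\M)$ is at most $F^2$, $F^{\log_2 3}$ and $F^{\log_2 2.5}$, respectively.
\end{theorem}

\begin{proof}
Let $\F$ be the union of the intervals $[L,ijL]$ with $i\ci_\M j|L$. Then, $|\F|\le F$ by CI0. Moreover, $I\ci_\M J|K$ implies $[K,IJK]\subseteq\F$ by Lemma \ref{lem:known}(a).

\underline{Proof for CI0-1}

A triplet is determined by the interval $Q=[K,IJK]$ and by $I$, for which there are at most $2^{\dim Q}$ choices. Apply Lemma \ref{lem:faces} with $t=2$.

\underline{Proof for CI0-2}

By Lemma \ref{lem:graphoid}, a dominant triplet is determined by the interval $[JK,IJK]$. Apply Lemma \ref{lem:faces} with $t=1$.

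\underline{Proof for CI0-3}

We have $2^{-|I|-|J|}\le(4^{-|I|}+4^{-|J|})/2$. So $w(G_X)\le\sum_I4^{-|I|}$, where $I$ ranges over the first sets of the maximal bicliques of $G_X$. For such a set, $Q=[X\setminus I,XI]$ is contained in $\F$ by Lemma \ref{lem:comp}. Each $Q$ arises from at most $2^{\dim Q}$ pairs $(X,I)$. Thus, $d(\M)\le\sum_{Q\subseteq\F}2^{-\dim Q}$. Apply Lemma \ref{lem:faces} with $t=1/2$.
\end{proof}

Since $N<n^22^n$, Theorems \ref{the:semi} and \ref{the:graphoid} below imply that the exponents $2$ and $\log_2 3$ cannot be lowered, even for models induced by distributions.

\subsection{Semigraphoids}

For integers $a,b\ge0$ with $a+b\le n-2$, let
\[
\Sl_{a,b}=\{I\ci J|K:\ |K|\ge a\text{ and }|IJK|\le n-b\}.
\]

\begin{lemma}\label{lem:slab}
The model $\Sl_{a,b}$ is induced by a discrete distribution, and $\Sl_{0,b}$ is induced by a strictly positive distribution over binary variables. Moreover,
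\[
d(\Sl_{a,b})=\frac{n!}{a!\,b!\,(n-a-b)!}\,\bigl(2^{n-a-b}-2\bigr).
\]
\end{lemma}

\begin{proof}
If $|K|>a$, then a variable can be moved from $K$ to $I$. If $|IJK|<n-b$, then a new variable can be added to $I$. So the dominant triplets are exactly those with $|K|=a$ and $|IJK|=n-b$, which gives the formula. For the other claims, Lemma \ref{lem:known}(a) shows that we need a distribution in which $i\ci j|L$ holds exactly when $a\le|L|\le n-b-2$.

Identify $V$ with $n$ points of a finite field, and evaluate at them a uniformly random polynomial of degree less than $k$. The entropy of a set $X$ of variables is proportional to $\min\{|X|,k\}$. Hence, $i\ci j|L$ fails exactly when $|L|=k-1$. Now intersect these models over $k\in\{1,\ldots,a\}\cup\{n-b,\ldots,n\}$.

If $a=0$, let $r=n-b$ and consider instead
\[
p(x)=2^{-n}\Bigl(1+\epsilon\sum_{|S|=r+1}\ \prod_{v\in S}x_v\Bigr),\qquad x\in\{-1,1\}^V.
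\]
The marginal on $U$ keeps only the terms with $S\subseteq U$. So it is uniform if $|U|\le r$. If $|U|>r$ and $i,j\in U$, set the other variables of $U$ to $1$. The resulting $2\times2$ table has determinant $4^{-|U|}\bigl(4\epsilon\binom{|U|-2}{r-1}+O(\epsilon^2)\bigr)$. So $i\ci j|U\setminus ij$ fails when $\epsilon>0$ is small enough.
\end{proof}

\begin{example}
For $n=8$, the model $\Sl_{2,2}$ has 2800 elementary and 5880 dominant triplets. For $n=20$, the model $\Sl_{5,5}$ has fewer than $10^8$ elementary triplets and more than $4\cdot10^{10}$ dominant triplets.
\end{example}

The next theorem shows that no semigraphoid does asymptotically better than these models.

\begin{theorem}\label{the:semi}
We have
\[
D_1(n)=\bigl(1+O(1/n)\bigr)\,\frac{2\sqrt2}{\pi}\,\frac{4^n}{n},
\]
and the same estimate holds for $d(\Sl_{a,a})$ with $a=\lfloor n/4\rfloor$.
\end{theorem}

\begin{proof}
The estimate for $\Sl_{a,a}$ follows from Lemma \ref{lem:slab} and Stirling's formula. It remains to bound $d(\M)$ from above for an arbitrary semigraphoid $\M$.

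\underline{Random triplets as random rectangles}

Choose $A\subseteq V$ uniformly at random. Independently, label each variable low, middle or high with probabilities $1/4$, $1/2$ and $1/4$. Let $K$ consist of the low variables, $I$ of the middle variables in $A$, and $J$ of the other middle variables. Every triplet is obtained with probability $4^{-n}$. So the outcome is a dominant triplet of $\M$ with probability $d(\M)/4^n$.

Given $A$, let $m=|A|$ and $m'=n-m$. The labels can be generated as follows. Choose uniformly random orderings $i_1,\ldots,i_m$ of $A$ and $j_1,\ldots,j_{m'}$ of $V\setminus A$. Independently, choose $\alpha=(s,t)$ with $0\le s\le t\le m$ with probability
\[
\varphi_m(\alpha)=\frac{m!}{s!\,(t-s)!\,(m-t)!}\,\frac{2^{t-s}}{4^m}.
\]
Label $i_1,\ldots,i_s$ low, $i_{s+1},\ldots,i_t$ middle, and the rest of $A$ high. Label $V\setminus A$ likewise, using an independent pair $\alpha'=(s',t')$ with law $\varphi_{m'}$.

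Fix $A$ and the two orderings, and let $T(\alpha,\alpha')$ be the outcome. Mark the cell $(x,y)$ of an $m\times m'$ array if $i_x\ci_\M j_y|i_1\ldots i_{x-1}j_1\ldots j_{y-1}$. By Lemma \ref{lem:known}(b), a non-trivial outcome is in $\M$ if and only if all the cells of the rectangle $(s,t]\times(s',t']$ are marked. Moreover, enlarging the rectangle gives a dominating triplet.

\underline{Dominant rectangles form a matching}

Call $\alpha$ central if $s<m/2<t$, and define central $\alpha'$ in the same way with $m'$. Let $P$ be the set of pairs $(\alpha,\alpha')$ such that both are central and $T(\alpha,\alpha')$ is dominant in $\M$. Suppose that $(\alpha,\alpha'_1)$ and $(\alpha,\alpha'_2)$ are in $P$. Their rectangles have the same rows, and their column ranges overlap. So their union is a marked rectangle, whose triplet dominates both. This forces $\alpha'_1=\alpha'_2$. Thus, each $\alpha$ occurs in at most one pair of $P$ and, by symmetry, so does each $\alpha'$. Therefore,
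\[
\sum_{(\alpha,\alpha')\in P}\varphi_m(\alpha)\varphi_{m'}(\alpha')\le\frac{c_m+c_{m'}}{2},
\qquad\text{where } c_m=\sum_\alpha\varphi_m(\alpha)^2.
\]
Both $s$ and $m-t$ are binomial with parameters $m$ and $1/4$. By Hoeffding's inequality, $\alpha$ fails to be central with probability at most $2e^{-m/8}$. Both $m$ and $m'$ are binomial with parameters $n$ and $1/2$. Averaging over $A$ and the orderings gives
\begin{equation}\label{eq:collision}
\frac{d(\M)}{4^n}\le \mathbb{E}[c_m]+4\Bigl(\frac{1+e^{-1/8}}{2}\Bigr)^n.
\end{equation}

\underline{The constant}

The number $c_m$ is the probability that two independent labelings of $m$ variables agree in their numbers of low and high labels. So it is the probability that a certain random walk on $\mathbb Z^2$ is at the origin after $m$ steps. The walk is symmetric, irreducible and aperiodic, and its steps are bounded with covariance matrix
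\[
\Gamma=\frac18\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad\det\Gamma=\frac18.
\]
For such a walk, the local central limit theorem gives $c_m=(2\pi m\sqrt{\det\Gamma})^{-1}+O(m^{-2})$ \cite[Theorem 2.1.1]{Lawler}. Hence, for all $m\ge0$,
\[
c_m\le\frac{\sqrt2}{\pi(m+1)}+\frac{O(1)}{(m+1)(m+2)}.
\]
Finally, $\mathbb{E}[1/(m+1)]\le2/(n+1)$ and $\mathbb{E}[1/((m+1)(m+2))]\le4/((n+1)(n+2))$. Substituting into (\ref{eq:collision}) completes the proof.
\end{proof}

\subsection{Graphoids}

In this section, $\M$ is a graphoid. Let $2^{|U|}f(U)$ be the number of its dominant triplets with support $U$. These supports need not form an antichain. We show that they nevertheless satisfy a weighted form of Lubell's inequality for random chains \cite{Lubell}, once a negligible part is discarded. The first step is that $f(U)$ is small unless $H_U$ has a small vertex cover.

\begin{lemma}\label{lem:matching}
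If $H_U$ has $\nu\ge0$ pairwise disjoint edges, then $f(U)\le(\sqrt3/2)^\nu$.
\end{lemma}

\begin{proof}
Let $x(I)$ be the number of these edges that are disjoint from $I$. If $I\ci J|K$ is dominant with support $U$, then no edge meets both $I$ and $J$. So $x(I)+x(J)\ge\nu$ and, thus, $3^{x(I)}+3^{x(J)}\ge2\cdot3^{\nu/2}$. Sum this inequality over all such triplets. By Lemma \ref{lem:graphoid}, each set occurs at most once as $I$ and at most once as $J$. Hence,
\[
3^{\nu/2}\,2^{|U|}f(U)\le\sum_{I\subseteq U}3^{x(I)}=2^{|U|}(3/2)^\nu.\qedhere
\]
\end{proof}

The second step is that a small vertex cover of $H_U$ leaves few dominant triplets on the proper subsets of $U$ that contain the cover.

\begin{lemma}\label{lem:cover}
Let $C\subseteq U$ meet every edge of $H_U$. For $Z\subseteq C$, let $B(Z)$ be the set of nodes of $U\setminus C$ with an $H_U$-neighbor in $Z$. Then, for every $R\subseteq U\setminus C$,
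\[
f(U\setminus R)\le2^{-|C|}\sum_{Z\subseteq C:\ R\subseteq B(Z)}\min\bigl\{1,\ 2^{|C|+|R|-|B(Z)|}\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $W=U\setminus R$. For $v\in U\setminus C$, let $Ne(v)\subseteq C$ be its set of neighbors in $H_U$. By Lemma \ref{lem:known}(c),
\begin{equation}\label{eq:blanket}
v\ci_\M U\setminus Ne(v)v\,|\,Ne(v).
\end{equation}

First, every $v\in W\setminus C$ has the same neighbors in $H_W$ as in $H_U$. This is a standard property of Markov boundaries, cf.\ \cite[Section 3]{Amini}. To check it, let $u\in W\setminus v$. If $u\notin Ne(v)$, then (\ref{eq:blanket}) dominates $v\ci u|W\setminus uv$. Conversely, suppose that $v\ci_\M u|W\setminus uv$. Since (\ref{eq:blanket}) gives $v\ci_\M R|W\setminus v$, CI1 gives $v\ci_\M uR|W\setminus uv$ and then $v\ci_\M u|U\setminus uv$. So $u\notin Ne(v)$.

Now let $I\ci J|K$ be dominant with support $W$, and let $Z=I\cap C$. Then, $R\subseteq B(Z)$. Indeed, if $v\in R\setminus B(Z)$, then $Ne(v)\subseteq JK$, and so (\ref{eq:blanket}) gives $v\ci_\M I|JK$. By CI0-1 we get $I\ci_\M Jv|K$, which contradicts dominance.

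It remains to count these triplets for a fixed $Z$. By Lemma \ref{lem:graphoid}, each is determined by $I\setminus C$, so there are at most $2^{|W|-|C|}$. For the other bound, let $v\in B(Z)\setminus R$. This node has an $H_W$-neighbor in $I$, so $v\notin J$. By Lemma \ref{lem:graphoid}, $v\in I$ if and only if $Ne(v)$ is disjoint from $J\cap C$. Thus, $J\cap C$ determines $I\cap B(Z)$. There are at most $2^{|C|}$ choices for $J\cap C$, and at most $2^{|W|-|C|-|B(Z)|+|R|}$ choices for the part of $I$ outside $C\cup B(Z)$. Summing over $Z$ and dividing by $2^{|W|}$ gives the result.
\end{proof}

\begin{theorem}\label{the:graphoid}
Let $\beta(n)=\max_r\binom nr2^r$. There is a constant $c>0$ such that
\[
D_2(n)=\bigl(1+O(e^{-cn^{1/4}})\bigr)\beta(n)\sim\frac{3}{2\sqrt\pi}\,\frac{3^n}{\sqrt n}.
\]
The same estimate holds for the maximum over strictly positive distributions of $n$ binary variables.
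\end{theorem}

\begin{proof}
The maximum defining $\beta(n)$ is attained at $r=2n/3+O(1)$, and its asymptotic value follows from Stirling's formula. By Lemma \ref{lem:slab}, $d(\Sl_{0,n-r})=\binom nr(2^r-2)$, which proves the lower bounds. For the upper bound, let $\M$ be any graphoid. All the error terms below are uniform in $\M$.

\underline{Atypical supports}

Call $U$ typical if $\bigl||U|-2n/3\bigr|\le n^{2/3}$ and $H_U$ has at most $n^{1/4}$ pairwise disjoint edges. Note that $2^{|U|}/3^n$ is the probability of $U$ when each variable is included independently with probability $2/3$. By Hoeffding's inequality and Lemma \ref{lem:matching}, the number of dominant triplets with atypical support is at most
\[
3^n\Bigl(2e^{-2n^{1/3}}+(\sqrt3/2)^{n^{1/4}}\Bigr).
\]
This fits in the error term, since $\beta(n)\ge3^n/(n+1)$.

\underline{Typical supports}

Let $g(U)=f(U)$ if $U$ is typical, and $g(U)=0$ otherwise. Given $U$, delete its elements in a uniformly random order, and let $U_t$ be what remains after $t$ deletions. Define $\Phi(U)=\mathbb{E}\bigl[\sum_{t=0}^{|U|}g(U_t)\bigr]$, and let $\Phi^*=\max_U\Phi(U)$. We claim that $\Phi^*\le1$ for large $n$. This completes the proof, because
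\[
\sum_U2^{|U|}g(U)\le\beta(n)\sum_U g(U)\Big/\binom{n}{|U|}=\beta(n)\,\Phi(V).
\]

To prove the claim, assume that $\Phi^*>0$, and take an inclusion-minimal $U$ with $\Phi(U)=\Phi^*$. Since $\Phi(U)$ is $g(U)$ plus the average of $\Phi(U\setminus v)$ over $v\in U$, minimality gives $g(U)>0$. So $U$ is typical. Let $C$ be the set of endpoints of a maximum matching of $H_U$. Then, $C$ meets every edge and $|C|\le2n^{1/4}$.

If $C=\emptyset$, then $f$ vanishes on every proper subset of $U$ by Lemma \ref{lem:cover}. Hence, $\Phi^*=f(U)\le1$.

If $C\neq\emptyset$, let $T=\lfloor2n^{2/3}\rfloor$. For $t>T$, the set $U_t$ is too small to be typical. We split the remaining terms of $\Phi(U)$ into three groups.
\begin{enumerate}
\item The term $t=0$ is at most $\sqrt3/2$ by Lemma \ref{lem:matching}.

\item The terms with $C\not\subseteq U_t$ occur only if an element of $C$ is deleted in the first $T$ steps. This has probability at most $T|C|/|U|=o(1)$. Given the process up to the first such deletion, say at step $\tau$, these terms have expected sum $\Phi(U_\tau)\le\Phi^*$. So they contribute $o(1)\Phi^*$.

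\item For the terms with $1\le t\le T$ and $C\subseteq U_t$, apply Lemma \ref{lem:cover} with $R=U\setminus U_t$. The probability that $R\subseteq B(Z)$ is at most $(|B(Z)|/|U|)^t$. So they contribute at most
\[
\max_{0\le b\le|U|}\ \sum_{t=1}^T\Bigl(\frac b{|U|}\Bigr)^t\min\bigl\{1,2^{|C|+t-b}\bigr\}.
\]
If $b\le n^{3/4}$, then the sum is $O(n^{-1/4})$. Otherwise, it is at most $T\,2^{|C|+T-n^{3/4}}=o(1)$.
\end{enumerate}
Altogether, $\Phi^*\le\sqrt3/2+o(1)+o(1)\Phi^*$, and so $\Phi^*<1$ for large $n$.
\end{proof}

\subsection{Compositional Graphoids}

The remaining lower bounds come from combining small models. Partition $V$ into non-empty blocks $V_1,\ldots,V_k$, and let $\M_b$ be a model over $V_b$. The sum of these models consists of the triplets $I\ci J|K$ such that, for every $b$, the statement $I\cap V_b\ci J\cap V_b\,|\,K\cap V_b$ is trivial or is in $\M_b$. If the models are induced by distributions, then their sum is induced by the product distribution.

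\begin{lemma}\label{lem:sum}
If $\M_1,\ldots,\M_k$ satisfy CI0-1/CI0-2/CI0-3, then so does their sum $\M$, and
\[
d(\M)+2=\prod_b\bigl(d(\M_b)+2\bigr).
\]
Moreover, $\M$ is the CI0-1 closure of the models $\M_b$ together with the statements $V_b\ci V\setminus V_b|\emptyset$.
\end{lemma}

\begin{proof}
Add the trivial statements to all the models. Then, $\M$ becomes the Cartesian product of the $\M_b$, and both CI0-3 and dominance can be checked block by block. In particular, the numbers of maximal elements multiply. The maximal elements of an enlarged model over $W$ are its dominant triplets together with $W\ci\emptyset|\emptyset$ and $\emptyset\ci W|\emptyset$. This proves the formula.

The closure in the last claim is contained in $\M$. By Lemma \ref{lem:known}(a), it suffices to derive every elementary triplet $i\ci_\M j|K$. Let $i\in V_b$. If $j\notin V_b$, then $V_b\ci V\setminus V_b|\emptyset$ dominates the triplet. If $j\in V_b$, then it gives $i\ci K\setminus V_b\,|\,j(K\cap V_b)$. Combining this with $i\ci_{\M_b}j|K\cap V_b$ by CI1 gives $i\ci j|K$.
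\end{proof}

The next theorem shows that the maximum for compositional graphoids is attained by a model in which the conditioning set plays no role.

\begin{theorem}\label{the:comp}
For every $n$, we have $D_3(n)=2^n\max_Gw(G)$, where $G$ ranges over the graphs with $n$ nodes. The maximum is attained by a strictly positive discrete distribution. Moreover, $\gamma=\lim_nD_3(n)^{1/n}$ exists and $2.27<\gamma\le2.5$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:comp} gives $D_3(n)\le2^n\max_Gw(G)$. Given $G$, let $\M_G$ consist of all the triplets $I\ci J|K$ such that $(I,J)$ is a biclique of $G$. This model satisfies CI0-3 and has $G_X=G$ for all $X$. So $d(\M_G)=2^nw(G)$.

For each non-adjacent pair $i,j$, take a strictly positive distribution in which $i$ and $j$ are dependent, while the pair $ij$ and the individual remaining variables are mutually independent. The intersection of the induced models is $\M_G$. If there is no such pair, take independent variables.

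By Lemma \ref{lem:sum}, $D_3(n)+2$ is supermultiplicative. So $\gamma$ exists and equals $\sup_n(D_3(n)+2)^{1/n}$ by Fekete's lemma. Theorem \ref{the:power} gives $\gamma\le2.5$.

Finally, let $G$ have as nodes the cells of a $4\times4$ board, two cells being adjacent if they share a row or a column. Every node has six neighbors, and any two nodes have exactly two common neighbors. So each of the 120 pairs of nodes is the first set of a maximal biclique with four nodes. Moreover, each node and its neighborhood form a maximal biclique in either order. Hence, $w(G)\ge120/2^4+32/2^7=31/4$, and $D_3(16)\ge507904>2.27^{16}$.
\end{proof}

\subsection{Gaussian Distributions}

The last model is not Gaussian, since it violates weak transitivity. We now construct Gaussian models whose independences are governed by a congruence.

\begin{lemma}\label{lem:elliptic}
Split $V$ into two sides. Assign to each $v\in V$ a number $x_v\in(0,1/2)$, so that variables on the same side get different numbers. Then, there is a regular Gaussian distribution in which $i\ci j|K$ holds if and only if $i$ and $j$ are on opposite sides and
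\[
x_i+x_j+2\sum_{k\in K}x_k\in\mathbb Z.
\]
Every triplet in the induced model is both elementary and dominant.
\end{lemma}

\begin{proof}
Let $\iota=\sqrt{-1}$ and $q=e^{-\pi}$, and consider the Jacobi theta functions
\begin{align*}
\theta_1(z)&=2\sum_{k\ge0}(-1)^kq^{(k+1/2)^2}\sin((2k+1)\pi z),\\
\theta_4(z)&=1+2\sum_{k\ge1}(-1)^kq^{k^2}\cos(2k\pi z).
\end{align*}
We use the following facts \cite[Chapter 21]{Whittaker}. Both functions are entire and commute with complex conjugation. The zero set of $\theta_1$ is $\Lambda=\mathbb Z+\iota\mathbb Z$, and that of $\theta_4$ is $\iota/2+\Lambda$. Moreover, $\theta_1>0$ on $(0,1)$ and $\theta_4>0$ on $\mathbb R$. Finally, with $\mu(z)=\iota q^{-1/4}e^{-\iota\pi z}$,
\begin{equation}\label{eq:shift}
\theta_1(z+\iota/2)=\mu(z)\theta_4(z),\qquad\theta_4(z+\iota/2)=\mu(z)\theta_1(z).
\end{equation}
We also use the elliptic Cauchy determinant of Frobenius \cite{Frobenius}: For complex numbers $\lambda,y_1,\ldots,y_l,z_1,\ldots,z_l$ at which no denominator vanishes,
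\[
\det\left[\frac{\theta_1(\lambda+y_r+z_s)}{\theta_1(\lambda)\,\theta_1(y_r+z_s)}\right]_{r,s=1}^l
=\frac{\theta_1\bigl(\lambda+\sum_r(y_r+z_r)\bigr)}{\theta_1(\lambda)}\,\Pi,
\]
where
\[
\Pi=\frac{\prod_{r<s}\theta_1(y_r-y_s)\,\theta_1(z_r-z_s)}{\prod_{r,s}\theta_1(y_r+z_s)}.
\]
Set $\lambda=\iota/2$ and apply (\ref{eq:shift}). The exponential factors on the two sides cancel. With $h(z)=\theta_4(z)/(\theta_4(0)\theta_1(z))$, we obtain
\begin{equation}\label{eq:frob}
\det\bigl[h(y_r+z_s)\bigr]_{r,s=1}^l=\frac{\theta_4\bigl(\sum_r(y_r+z_r)\bigr)}{\theta_4(0)}\,\Pi.
\end{equation}

Let $u_v=x_v$ on the first side and $u_v=x_v+\iota/2$ on the second. Define
\[
\Sigma_{ij}=h(u_i+\overline{u_j}).
\]
Kernels of this form are classical as Szeg\H{o} kernels of an annulus \cite{Fay}. The points $u_v$ are distinct modulo $\Lambda$, and each $u_i+\overline{u_j}$ has real part in $(0,1)$. So $\Pi$ is finite and non-zero for every minor of $\Sigma$.

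By (\ref{eq:shift}) and conjugation, $h(y\pm\iota/2)=\theta_1(y)/(\theta_4(0)\theta_4(y))$ for real $y$. So $\Sigma$ is real and symmetric. By (\ref{eq:frob}), its principal minor on $X\subseteq V$ is
\[
\frac{\theta_4\bigl(2\sum_{v\in X}x_v\bigr)}{\theta_4(0)\prod_{v\in X}\theta_1(2x_v)}\ \prod_{\{i,j\}\subseteq X,\ i\neq j}\frac{|\theta_1(u_i-u_j)|^2}{|\theta_1(u_i+\overline{u_j})|^2}>0.
\]
Thus, $\Sigma$ is the covariance matrix of a regular Gaussian distribution. In it, $i\ci j|K$ holds if and only if the minor with rows $iK$ and columns $jK$ vanishes. By (\ref{eq:frob}), this means that $u_i+\overline{u_j}+2\sum_{k\in K}x_k\in\iota/2+\Lambda$, which is the condition in the lemma.

A non-elementary triplet dominates two triplets of the form $i\ci j|K$ and $i\ci j|kK$. These cannot both hold, since $2x_k\notin\mathbb Z$. So all the triplets in the model are elementary and, hence, dominant.
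\end{proof}

\begin{theorem}\label{the:gauss}
For all large $n$, some regular Gaussian distribution over $n$ variables has more than $2.08^n$ dominant triplets. None has more than $2.5^n$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{the:power}. For the lower bound, apply Lemma \ref{lem:elliptic} to 30 variables with $x_v=r_v/32$, where $r_v$ runs through $1,\ldots,15$ on each side. There are $8^2+7^2=113$ unordered pairs $i,j$ on opposite sides with $r_i+r_j$ even. For such a pair, $i\ci j|K$ holds if and only if
\[
\frac{r_i+r_j}{2}+\sum_{k\in K}r_k\equiv0\pmod{16}.
\]
Discard the pair with $r_i=r_j=8$. For each of the other 112 pairs, the remaining 28 variables include four whose numbers $r_k$ are odd multiples of 1, 2, 4 and 8, respectively. The 16 subset sums of these four numbers are distinct modulo 16. So exactly $2^{24}$ sets $K$ satisfy the congruence. Hence, the model has at least $2\cdot112\cdot2^{24}=3.5\cdot2^{30}$ dominant triplets, and $3.5\cdot2^{30}>2.08^{30}$.

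Now take $\lfloor n/30\rfloor$ independent copies of this distribution, add independent single variables to reach $n$, and apply Lemma \ref{lem:sum}.
\end{proof}

\section{Operations}\label{sec:ops}

We now apply the bounds above to the cost of producing the dominant triplets.

\subsection{Conversion}

The dominant triplets are characterized in terms of the elementary ones in \cite[Lemma 4]{Pena}. The next theorem gives the worst-case cost of listing them.

\begin{theorem}
Given the $N$ elementary triplets of a semigraphoid, its dominant triplets can be listed in time $N^2n^{O(1)}$. For a graphoid, time $N^{\log_23}n^{O(1)}$ suffices. Neither exponent of $N$ can be lowered.
\end{theorem}

\begin{proof}
Store the elementary triplets in a search tree. Then, membership takes time $n^{O(1)}$ by Lemma \ref{lem:known}(b). So does testing dominance, because a triplet $I\ci_\M J|K$ is dominant if and only if, for all $v\notin IJ$, neither $Iv\ci J|K\setminus v$ nor $I\ci Jv|K\setminus v$ is in $\M$.

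Let $\F$ be as in the proof of Theorem \ref{the:power}. For a semigraphoid, test the candidates given by the pairs $(IK,JK)\in\F\times\F$. For a graphoid, list the intervals in $\F$ by increasing dimension, obtaining each from two adjacent intervals of dimension one less. This takes time $n^{O(1)}$ per interval, and there are at most $(2N)^{\log_23}$ intervals by Lemma \ref{lem:faces}. Read as $[JK,IJK]$, each gives at most one candidate by Lemma \ref{lem:graphoid}. The exponents are optimal because of the size of the output in Theorems \ref{the:semi} and \ref{the:graphoid}.
\end{proof}

\subsection{Closure}

It is left open in \cite{Pena} whether the closure of a set of triplets is computed faster in the elementary or in the dominant representation. In the worst case the elementary representation is exponentially faster, even on short inputs.

\begin{theorem}
The elementary triplets in the CI0-1/CI0-2/CI0-3 closure of $n^{O(1)}$ triplets can be listed in time $2^nn^{O(1)}$. On the other hand, for every fixed $\epsilon\in(0,1)$, there are sets of $O(n)$ triplets whose CI0-1/CI0-2/CI0-3 closures have $\Omega((4-\epsilon)^n)$, $\Omega((3-\epsilon)^n)$ and $\Omega((\gamma-\epsilon)^n)$ dominant triplets, respectively.
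\end{theorem}

\begin{proof}
By \cite[Lemma 2]{Pena}, the elementary triplets of the closure are obtained by taking those dominated by an input triplet and closing them under the elementary forms of the properties. These are rules with at most two premises, and each elementary triplet is a premise of $O(n)$ rule instances. Processing each derived triplet once gives the time bound.

For CI0-1, use Theorem \ref{the:semi} to fix $k$ and a semigraphoid over $k$ variables with at least $(4-\epsilon)^k$ dominant triplets. Take the sum of $\lfloor n/k\rfloor$ copies of it and fewer than $k$ single variables. By Lemma \ref{lem:sum}, this model is the closure of $O(n)$ triplets and has $\Omega((4-\epsilon)^n)$ dominant triplets. The other two cases follow in the same way from Theorems \ref{the:graphoid} and \ref{the:comp}.
\end{proof}

\section{Discussion}\label{sec:dis}

The dominant representation can be exponentially shorter than the elementary one, as the closure of a single triplet shows. We have proven that it can also be longer by a factor exponential in $n$, although it is at most quadratic in the length of the elementary representation. We have also found its largest size asymptotically for semigraphoids and graphoids. The compression by stable independences in \cite{deWaal} does not help with these worst cases, because $\Sl_{a,b}$ has no stable triplet when $b\ge1$. Note that our results concern the full list of dominant triplets. A smallest generating set, whose size is the complexity studied in \cite{Studeny98}, is never larger than either representation.

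Three questions remain open. The first is the value of $\gamma$, which Theorem \ref{the:comp} reduces to maximizing $w(G)$ but does not determine. Likewise, we only know that the best exponent in the third bound of Theorem \ref{the:power} lies between $\log_2\gamma$ and $\log_22.5$. The second is the growth rate for regular Gaussian distributions and, in particular, whether it is smaller than $\gamma$. The third is the average-case question raised in \cite{Pena}, which our worst-case results do not address.

\end{document}
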